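# Exact Entropy Exponents of Recurrent and Echo State Q-Networks and Their Application to Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks (ESNs) have been proposed as a sample-efficient replacement for trained recurrent neural networks (RNNs) in deep reinforcement learning for dynamic spectrum access. Safavinejad, Chang and Liu supported this proposal with upper bounds of order $\epsilon^{-2}$ on the log covering numbers of both classes. We determine the exact exponents for contractive tanh networks with bounded Frobenius norms. Let the observations take $q\ge2$ values, and let the width and sequence length be unrestricted. As $\epsilon\to0$, the largest log covering number is
$$\exp\Big((c+o(1))\sqrt{\ln q\,\ln(1/\epsilon)}\Big),$$
with $c=2$ for ESNs and $c=2\sqrt2$ for RNNs. Both quantities are smaller than every power of $1/\epsilon$, and training the recurrent layer raises the first to the power $\sqrt2+o(1)$. We obtain the corresponding formula for every width and sequence length, and for continuous observations. As a result, the regression step of fitted Q-iteration has variance $n^{-1+o(1)}$ uniformly in the network size. Matching minimax lower bounds separate the sample complexities of the two architectures.

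**Index Terms:** Covering numbers, deep reinforcement learning (DRL), dynamic spectrum access (DSA), echo state network, recurrent neural network.

## I. Introduction

A secondary user in a DSA network decides when to transmit on the basis of its own sensing results. Two features of this task shape the choice of learning method.

- *Memory is needed.* One sensing result reveals little about the spectrum, so the Q-network must process a history.
- *Samples are scarce.* Training data are collected over the air and soon lose their relevance.

The deep recurrent Q-network (DRQN) [1] provides memory through a trained RNN. The deep echo state Q-network (DEQN) [2] uses an ESN [3], in which only the output weights are trained. Safavinejad, Chang and Liu [4] compared the two through covering numbers, which control the error of fitted Q-iteration [5]. Their Propositions 1 and 2 bound the log covering numbers, or entropies, of RNNs and ESNs by applying the matrix covering lemma of [6]. Both bounds scale as $\epsilon^{-2}$ and increase with the width, and the RNN bound grows at least quadratically with the sequence length. This leaves two questions open. The first is the true size of these classes. The second is whether the RNN class really needs more samples, which two upper bounds cannot decide.

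Other available results do not settle these questions. Parameter counting gives an entropy logarithmic in $1/\epsilon$ but quadratic in the width [7], and the norm-based RNN bounds of [8] also depend on the width. For feedforward networks there are size-independent bounds [9], including Shamir's recent entropy bound of order $\epsilon^{-4}$, up to logarithms, under Frobenius and operator norm constraints [10]. These allow arbitrary input dimension and nonsmooth activations, but are polynomial in $1/\epsilon$. Analytic functions of $D$ variables have entropy of order $\ln^{D+1}(1/\epsilon)$ [11], and analyticity has been used for width-independent network compression [12]. In a recurrent network, however, $D$ grows with the sequence length. Among systems with exponentially fading memory, the entropy is of order $\ln^2(1/\epsilon)$ for linear systems (see [13]) and is superpolynomial for Lipschitz systems [14].

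In this paper we answer both questions for contractive tanh networks. The main contributions are as follows.

1. We prove entropy bounds of size $\epsilon^{-o(1)}$ for RNNs and ESNs. They hold in the supremum norm, uniformly in the width and sequence length.
2. We prove lower bounds with the same leading constants in the exponent, for every width and sequence length. They show when, and by how much, the RNN class is larger.
3. We derive matching upper and lower bounds for the regression step of DRQN and DEQN, and for learning a policy for a single decision.

The results are asymptotic in $\epsilon$, with the observation set and norm bounds fixed. They do not cover ReLU or noncontractive networks, which [4] allows.

Several classical ideas enter the proofs. The upper bounds use Carleman linearization [15], the compactness of composition operators of holomorphic contractions [16], and projection onto reachable and observable directions as in model reduction [17]. The lower bounds simulate automata by recurrent networks [18], and split the variables into two groups as in circuit synthesis [19]. The new ingredient is a sharp account of what the Frobenius constraint costs: carrying $M$ signals through one time step attenuates them by a factor of about $\sqrt M$.

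Section II describes the networks, Section III gives the results, Section IV applies them to DSA, and Section V concludes. The longer proofs are in the appendices.

## II. Recurrent and Echo State Q-Networks

### A. RL Problem Setup

The agent has $d_y$ actions and receives observations from a set $\mathcal S\subset\mathbb R^{d_x}$, with $\|s\|\le B_X$ for all $s\in\mathcal S$. We treat two cases. Put $L=\ln(1/\epsilon)$ and
$$
\lambda=\begin{cases}\ln|\mathcal S|,&\mathcal S\text{ finite},\ |\mathcal S|\ge2,\\[2pt] \frac{d_x}{2}\ln L,&\mathcal S=\{s:\|s\|\le B_X\},\end{cases}
\qquad \Lambda=\sqrt{\lambda L}.
$$

As in [4], [5], one iteration of fitted Q-iteration uses $n$ independent copies of a triple $(X,a,Z)$. The history and action $(X,a)\in\mathcal S^t\times[d_y]$ have law $\sigma$, and the target satisfies $|Z|\le V$. We write $g(X,a)=\mathbb E[Z\mid X,a]$. When $Z$ is the reward plus the discounted maximum of the previous Q-function, $g$ is the Bellman update of that function. With discount $\gamma$ and rewards bounded by $R_{\max}$, one may take $V=R_{\max}/(1-\gamma)$ and clip all Q-values to $[-V,V]$.

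### B. Update Equations of DRQN/DEQN

A network of width $d_h$ computes
$$h_0=0,\qquad h_j=\tanh(W_{\rm in}s_j+W_{\rm rec}h_{j-1}),\qquad y_t=W_{\rm out}h_t\in\mathbb R^{d_y},\tag{1}$$
and $Q(s_{\le t},a)$ is the $a$-th coordinate of $y_t$. The weights satisfy
$$\|W_{\rm in}\|_F\le B_{\rm in},\quad\|W_{\rm rec}\|_F\le B_{\rm rec},\quad\|W_{\rm out}\|_F\le B_{\rm out},\quad\|W_{\rm rec}\|_{\rm op}\le\rho<1.\tag{2}$$
The class $\mathcal H_{RNN,t}$ consists of all resulting maps $\mathcal S^t\to\mathbb R^{d_y}$. In $\mathcal H_{ESN,t}$ the *reservoir* $(W_{\rm in},W_{\rm rec})$ is fixed and only $W_{\rm out}$ varies. Any $B_{\rm rec}>0$ is allowed. If $B_{\rm rec}<1$, taking $\rho=B_{\rm rec}$ gives exactly the classes of [4] with tanh activation and linear output.

Throughout, $\mathcal S$, $d_x$, $d_y$, $V$, $\rho$ and the positive norm bounds are fixed. Constants $C$ and asymptotic terms may depend on them, but **never on $t$, $d_h$ or the weights**.

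## III. Theoretical Analysis for DRQN and DEQN

**Definition 1.** The number $\mathcal N_\infty(\mathcal H,\epsilon)$ is the least number of balls of radius $\epsilon$ covering $\mathcal H$ in the metric $\sup_X\|f(X)-f'(X)\|$. The number $\mathcal N_2(\mathcal H,\epsilon)$ is the supremum, over finite samples, of the covering number in the metric $\big(\frac1n\sum_i\|f(X_i)-f'(X_i)\|^2\big)^{1/2}$. Centers need not belong to $\mathcal H$.

Clearly $\mathcal N_2\le\mathcal N_\infty$. Define
$$\Gamma_{ESN}(\epsilon)=\min\{\ln d_h,\ \lambda t,\ 2\Lambda\},\qquad\Gamma_{RNN}(\epsilon)=\min\{2\ln d_h,\ \lambda t,\ 2\sqrt2\,\Lambda\}.$$

**Theorem 1.** *Let $\mathcal N$ be either $\mathcal N_2$ or $\mathcal N_\infty$. As $\epsilon\to0$, uniformly in $t\ge1$ and $d_h\ge1$,*
$$1+\ln\mathcal N(\mathcal H_{RNN,t},\epsilon)=e^{\Gamma_{RNN}+o(\Lambda)},\qquad 1+\sup_{\rm reservoirs}\ln\mathcal N(\mathcal H_{ESN,t},\epsilon)=e^{\Gamma_{ESN}+o(\Lambda)}.$$

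Since $\Lambda=o(L)$, both entropies are $\epsilon^{-o(1)}$. When $t\ge\sqrt{8L/\lambda}$ and $d_h\ge e^{2\Lambda}$, the theorem gives
$$\ln\mathcal N(\mathcal H_{RNN,t},\epsilon)=\Big(\sup_{\rm reservoirs}\ln\mathcal N(\mathcal H_{ESN,t},\epsilon)\Big)^{\sqrt2+o(1)}.$$

### A. Upper bounding the covering number of RNN/ESN

**Proposition 1.** $1+\ln\mathcal N_\infty(\mathcal H_{RNN,t},\epsilon)\le e^{\Gamma_{RNN}+o(\Lambda)}$.

*Proof:* See Appendices A and B.

**Proposition 2.** *For every reservoir,* $1+\ln\mathcal N_\infty(\mathcal H_{ESN,t},\epsilon)\le e^{\Gamma_{ESN}+o(\Lambda)}$.

*Proof:* See Appendices A and C.

The proofs turn (1) into a linear recursion whose states lie within $\epsilon$ of a subspace of dimension $e^{(2+o(1))\Lambda}$. An ESN chooses a linear functional on this subspace, whereas an RNN also chooses the transition matrices. A two-sided projection squares the approximation error, so accuracy about $\sqrt\epsilon$ suffices for those matrices. They then have $e^{(\sqrt2+o(1))\Lambda}$ rows and columns, which explains the constant $2\sqrt2$.

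### B. Lower bounding the covering number of RNN/ESN

**Proposition 3.** *Let $(\mathcal H,\Gamma)$ refer to either class, with a suitable reservoir, depending on $\epsilon,t,d_h$, in the ESN case. For small $\epsilon$ there is a nonempty set $\Omega\subset\mathcal S^t$ with*
$$\Gamma-o(\Lambda)\le\ln|\Omega|\le\Gamma$$
*such that, for every $b:\Omega\to\{\pm1\}$, some $f\in\mathcal H$ equals $(4\epsilon b,0,\dots,0)$ on $\Omega$.*

*Proof:* See Appendix D.

*Proof of Theorem 1:* The upper bounds are Propositions 1 and 2. By the Gilbert–Varshamov bound, there are at least $e^{|\Omega|/8}$ sign patterns on $\Omega$ that pairwise differ in at least $|\Omega|/4$ places. The corresponding functions in Proposition 3 are $4\epsilon$-separated on the sample $\Omega$. Hence $\ln\mathcal N_2\ge|\Omega|/8$. ∎

### C. The one-step error and the sample complexity

Let $\hat Q$ minimize the empirical squared error over the functions of $\mathcal H$ clipped to $[-V,V]$. The quantity $\|\hat Q-g\|_\sigma$, measured in $L^2(\sigma)$, is the one-step error that enters the convergence analysis of [4], [5].

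For lower bounds we use *single-decision problems*. Here $a$ is uniform and independent of $X$, the target $Z$ is the reward, and $g\in\mathcal H$. The regret of a policy $\pi$ is $\mathbb E[\max_a g(X,a)-g(X,\pi(X))]$. In the ESN case the reservoir is known to the learner, and worst cases include the choice of reservoir.

**Theorem 2.** *Let $(\mathcal H,\Gamma)$ refer to either class. Evaluate $\Gamma$ and $\Lambda$ at $\epsilon=n^{-1/2}$, and let $n\to\infty$.*

*(i) For every data distribution,*
$$\mathbb E\|\hat Q-g\|_\sigma^2\le2\inf_{Q\in\mathcal H}\|Q-g\|_\sigma^2+n^{-1}e^{\Gamma+o(\Lambda)}.$$

*(ii) Over single-decision problems, the minimax expected squared error is $n^{-1}e^{\Gamma+o(\Lambda)}$, and the minimax expected regret is $n^{-1/2}e^{\Gamma/2+o(\Lambda)}$.*

*Consequently, the number of samples necessary and sufficient for expected regret $\epsilon$ in such problems is $\epsilon^{-2}e^{\Gamma(\epsilon)+o(\Lambda)}$.*

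*Proof:* See Appendix E.

## IV. Application to DSA System Design

In the DSA formulation of [4], an observation consists of one sensing bit and the one-hot index of one of $N_c$ channels. Thus $\lambda=\ln(2N_c)$. For wide networks and long histories, the sample complexities in Theorem 2 are
$$n_{\rm DEQN}=\epsilon^{-2}e^{(2+o(1))\sqrt{\ln(2N_c)\ln(1/\epsilon)}},\qquad n_{\rm DRQN}=\epsilon^{-2}e^{(2\sqrt2+o(1))\sqrt{\ln(2N_c)\ln(1/\epsilon)}}.$$
Their ratio grows faster than every power of $\ln(1/\epsilon)$ and more slowly than every power of $1/\epsilon$. The formulas also describe the role of the design parameters at leading order.

- *History length.* Wide ESNs and RNNs have the same exponent for $t\le2\sqrt{L/\lambda}$. The ESN exponent stops growing there, while the RNN exponent grows until $t=\sqrt{8L/\lambda}$.
- *Width.* For long histories, the ESN exponent saturates at $d_h=e^{2\Lambda}$ and the RNN exponent at $d_h=e^{\sqrt2\Lambda}$.
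- *Recurrent norm.* The fixed values of $B_{\rm rec}$ and $\rho<1$ affect only the $o(\Lambda)$ term.

This comparison concerns the cost of learning a target within each class. A fixed reservoir can have a larger bias than a trained RNN, and a random reservoir need not attain the worst-case entropy.

## V. Conclusion

We found the exact entropy exponents of contractive, Frobenius-bounded tanh RNNs and ESNs, jointly in accuracy, width and sequence length. The $\epsilon^{-2}$ dependence in [4] improves to a subpolynomial one, and the predicted sample advantage of DEQN becomes a minimax separation. Determining the lower-order terms, which carry the dependence on the recurrent norm, remains open.

## Appendix A: A Linear Representation of the Network

We write $\|\cdot\|$ for the operator norm of an operator and $\|\cdot\|_{HS}$ for its Hilbert–Schmidt norm. In Appendices A–C, constants may also depend on the auxiliary parameters $\eta,\theta,\beta$. In all appendices $\epsilon$ is sufficiently small.

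### A. Linearizing the recursion

Put $R=B_{\rm in}B_X/(1-\rho)$ and $F_s(h)=\tanh(W_{\rm in}s+W_{\rm rec}h)$. For $s\in\mathcal S$, the map $F_s$ is a $\rho$-contraction and preserves the ball of radius $R$.

**Lemma 1.** *For each $\eta>0$ there are constants $J,C,\delta$ and a partition of $\mathcal S$ into cells $\mathcal S_1,\dots,\mathcal S_I$ with the following properties. Each cell lies within $\ell_\infty$-distance $\delta$ of a point $s^{(i)}\in\mathcal S_i$, and the cells are singletons if $\mathcal S$ is finite.*

*For every reservoir there are an automaton with at most $J$ states, a complex Hilbert space $\mathbb F$, a unit vector $\phi_0$, and operators $A_c(s)$ and $G_c$ such that*
$$h_t=G_{c_t}A_{c_{t-1}}(s_t)\cdots A_{c_0}(s_1)\phi_0.\tag{3}$$
*The state $c_0$ is fixed, and $c_j$ is determined by $c_{j-1}$ and the cell of $s_j$. Moreover, $\|G_c\|\le C$, $\|A_c(s)\|\le e^\eta$, and for $s\in\mathcal S_i$,*
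$$A_c(s)=\sum_{\alpha\in\mathbb N_0^{d_x}}A_{c,i,\alpha}\Big(\frac{s-s^{(i)}}\delta\Big)^\alpha,\qquad\|A_{c,i,\alpha}\|_{HS}\le Ce^{-2|\alpha|}.\tag{4}$$

*Proof:* Choose positive weights with $\sum_{p\ge0}w_p^2=1$, $w_1=\sqrt\rho$, $(1-w_0^2)^{-1}\le e^{2\eta}$, and $w_p$ proportional to $2^{-p}$ for $p\ge2$. Let $r>0$ be a small constant, chosen after these weights.

*The automaton.* Let $\mathcal K=\{0\}\cup\{F_s(h):s\in\mathcal S,\ \|h\|\le R\}$. For any $u>0$, the matrix $[W_{\rm in}\ W_{\rm rec}]$ has at most $C/u^2$ singular values above $u$. The preactivations therefore lie within $Cu$ of a bounded ball of dimension at most $C/u^2$. Since tanh is 1-Lipschitz, $\mathcal K$ has an $r^2$-net in $\mathcal K$ that contains $0$ and has size at most some $J=J(r)$, independent of the width.

The net points are the states, and $c_0=0$. Choose $\delta$ with $8\delta\sqrt{d_x}B_{\rm in}\le r^2/8$, and choose cells as in the statement. From state $c$ and cell $i$, move to a net point $c'$ within $r^2$ of $F_{s^{(i)}}(c)$.

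We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. Cauchy's estimate gives $|\tanh^{(p)}(z)|/p!\le2^p$ for $|\operatorname{Im}z|\le1/4$. For complex $s$ with $\|s-s^{(i)}\|_\infty\le8\delta$, the vector $z=W_{\rm in}s+W_{\rm rec}c$ is within $r^2/8$ of its real value at $s^{(i)}$. Hence
$$\|F_s(c)-c'\|\le2r^2,\qquad\max_l|\tanh'(z_l)|\le1+r^2.$$
Along a real trajectory, $\|h_j-c_j\|\le\rho\|h_{j-1}-c_{j-1}\|+2r^2$. Thus $\zeta_j=(h_j-c_j)/r$ has norm at most $2r/(1-\rho)\le1/2$.

*Taylor expansion.* For $\|\zeta\|\le1/2$, write
$$\zeta':=\frac{F_s(c+r\zeta)-c'}r=\sum_{p\ge0}T_p\zeta^{\otimes p}.$$
Let $u_l$ be the $l$-th row of $W_{\rm rec}$. For $p\ge1$, the $l$-th row of $T_p$ is $r^{p-1}\tanh^{(p)}(z_l)u_l^{\otimes p}/p!$. Since $\|u_l\|\le1$,
$$\|T_0\|\le2r,\qquad\|T_1\|\le(1+r^2)\rho,\qquad\|T_p\|_{HS}\le2B_{\rm rec}(2r)^{p-1}\quad(p\ge1).$$
Let $\mathbb F=\bigoplus_{p\ge0}(\mathbb C^{d_h})^{\otimes p}$, and denote the components of $\phi\in\mathbb F$ by $\phi^{(p)}$. Define $T:\mathbb F\to\mathbb C^{d_h}$ by $T\phi=\sum_pw_p^{-1}T_p\phi^{(p)}$. For small $r$ there is a constant $\tau<1$ with
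$$\|T\|\le\sqrt\rho+O(r)\le\tau,\qquad\|T\|_{HS}\le C.$$
Put $\Phi(\zeta)=\bigoplus_p\zeta^{\otimes p}$ and $\Psi(\zeta)=\bigoplus_pw_p\zeta^{\otimes p}$. Then $\zeta'=T\Psi(\zeta)$.

*The transition operator.* Define $E_j:\mathbb F\to\mathbb F^{\otimes j}$ by letting the $(p_1,\dots,p_j)$ component of $E_j\phi$ be $w_{p_1}\cdots w_{p_j}\phi^{(p_1+\dots+p_j)}$, with $E_0\phi=\phi^{(0)}$. Then $E_j\Phi(\zeta)=\Psi(\zeta)^{\otimes j}$. If $Y_1,Y_2,\dots$ are independent with $\Pr(Y_l=p)=w_p^2$, then
$$\|E_j\phi\|^2=\sum_p\Pr(Y_1+\dots+Y_j=p)\,\|\phi^{(p)}\|^2.$$
This nondecreasing random walk spends an expected time of at most $(1-w_0^2)^{-1}$ at each integer. Therefore $\|E_j\|\le1$ and $\sum_j\|E_j\phi\|^2\le e^{2\eta}\|\phi\|^2$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb F^{\otimes j}$ onto its symmetric tensors, and set
$$A_c(s)\phi=\bigoplus_{j\ge0}T^{\otimes j}\Pi_jE_j\phi.$$
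Then $A_c(s)\Phi(\zeta)=\Phi(\zeta')$ and $\|A_c(s)\|\le e^\eta$. If $\tau_l$ are the singular values of $T$, the nonzero singular values of $T^{\otimes j}\Pi_j$ are the nonzero products $\tau_{l_1}\cdots\tau_{l_j}$ with $l_1\le\dots\le l_j$. Consequently,
$$\|A_c(s)\|_{HS}^2\le\sum_j\|T^{\otimes j}\Pi_j\|_{HS}^2=\prod_l\frac1{1-\tau_l^2}\le\exp\frac{\|T\|_{HS}^2}{1-\tau^2}\le C.$$

This holds throughout the polydisc of radius $8\delta$. Each matrix entry of $A_c(s)$ is a polynomial in entries of the $T_p$, and so is holomorphic in $s$. Cauchy's estimate, applied to finite submatrices, bounds the Taylor coefficients by $C8^{-|\alpha|}$ in Hilbert–Schmidt norm. This gives (4). Finally, (3) holds with $\phi_0=\Phi(0)$ and $G_c\phi=c\,\phi^{(0)}+r\phi^{(1)}$. ∎

### B. The dimension of the reachable states

A *word of length $j$* is a product $A_{c_{j-1}}(s_j)\cdots A_{c_0}(s_1)$ along a path of the automaton, now with an arbitrary starting state. The word of length zero is the identity. Put
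$$(D,\kappa)=\begin{cases}(J,\ |\mathcal S|),&\mathcal S\text{ finite},\\ \big(Je^{4\sqrt L},\ I(1+\sqrt L)^{d_x}\big),&\mathcal S\text{ a ball}.\end{cases}$$
In both cases $\ln D=o(\Lambda)$ and $\ln\kappa=(1+o(1))\lambda$.

**Lemma 2.** *For $j\le4\sqrt L$, there is a linear space $\mathcal L_j$ of operators, of dimension at most $D\kappa^j$, such that every word of length $j$ is within $\epsilon^3$ of $\mathcal L_j$.*

*Proof:* In the finite case, take the span of the words. For the ball, fix the starting state and the cells, which can be done in at most $JI^j$ ways. Expand the word by (4), and discard the terms of total degree above $4L$. The error is at most
$$C^j\sum_{\alpha\in\mathbb N_0^{jd_x},\,|\alpha|>4L}e^{-2|\alpha|}\le e^{-4L}C^j(1-e^{-1})^{-jd_x}\le\epsilon^3.$$
The number of retained terms is at most
$$\sum_{\alpha\in\mathbb N_0^{jd_x}}e^{(4L-|\alpha|)/\sqrt L}\le e^{4\sqrt L}(1+\sqrt L)^{jd_x}.$$
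Take the span of all retained coefficients. ∎

**Lemma 3.** *Fix $\theta\in(0,2]$. For each $\phi\in\mathbb F$ there is a subspace $\mathcal V$ with $\dim\mathcal V\le e^{(2\sqrt\theta+o(1))\Lambda}$ such that every word $M$, of any length $j$, satisfies*
$$\max\{\operatorname{dist}(M\phi,\mathcal V),\ \operatorname{dist}(M^*\phi,\mathcal V)\}\le e^{\eta j}\epsilon^\theta\|\phi\|.$$

*Proof:* Assume $\|\phi\|=1$. By (4), the positive operator
$$H=\sum_{c,i,\alpha}e^{2|\alpha|}\big(A_{c,i,\alpha}A_{c,i,\alpha}^*+A_{c,i,\alpha}^*A_{c,i,\alpha}\big)$$
has trace at most $C$. For every $A=A_c(s)$, Cauchy–Schwarz gives $\|A\psi\|^2+\|A^*\psi\|^2\le C\langle H\psi,\psi\rangle$. Let $P_i$ project onto the top $\lfloor\kappa^i\rfloor$ eigenvectors of $H$, and let $P_i^\perp$ be the complementary projection. The remaining eigenvalues are at most $C\kappa^{-i}$. Hence, for a constant $C_1\ge1$,
$$\|P_i^\perp A\|,\ \|P_i^\perp A^*\|\le C_1\kappa^{-i/2}.\tag{5}$$

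Let $k$ be the least positive integer with $C_1^k\kappa^{-k(k+1)/4}\le\epsilon^\theta/2$. Then $k=(2+o(1))\sqrt{\theta L/\lambda}\le4\sqrt L$. Define
$$\mathcal V_0=\sum_{i=0}^k\mathcal L_i\phi+\sum_{i=1}^k\operatorname{span}\big(\mathcal L_{k-i}\operatorname{ran}P_i\big).$$
Its dimension is at most $(2k+1)D\kappa^k=e^{(2\sqrt\theta+o(1))\Lambda}$.

If $j<k$, Lemma 2 places $M\phi$ within $\epsilon^3$ of $\mathcal V_0$. Otherwise, denote the last $k$ factors applied by $A_1,\dots,A_k$. Then $M\phi=A_k\cdots A_1\psi_0$ with $\|\psi_0\|\le e^{\eta(j-k)}$. Setting $\psi_i=P_i^\perp A_i\psi_{i-1}$, we obtain
$$M\phi=\psi_k+\sum_{i=1}^kA_k\cdots A_{i+1}P_iA_i\psi_{i-1}.$$
By (5), $\|\psi_k\|\le e^{\eta j}\epsilon^\theta/2$. By Lemma 2, each summand is within $\epsilon^3e^{\eta j}$ of $\mathcal V_0$. Since $k\epsilon^3\le\epsilon^\theta/2$, the claim for $M\phi$ follows.

The same argument applies to adjoints of words, using the spaces $\mathcal L_i^*$ and the second bound in (5). Let $\mathcal V$ be the sum of the two resulting subspaces. ∎

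## Appendix B: Proof of the RNN Covering Number Bound

We bound the entropy separately for each term of $\Gamma_{RNN}$. We use the standard volume bound: a class bounded by $C$ that lies within $\epsilon/2$ of an $m$-dimensional space of bounded functions has entropy $O(mL)$.

### A. The width and length terms

For two admissible networks,
$$\|h_j-h_j'\|\le\rho\|h_{j-1}-h_{j-1}'\|+B_X\|W_{\rm in}-W_{\rm in}'\|_F+R\|W_{\rm rec}-W_{\rm rec}'\|_F.$$
The output is therefore $C$-Lipschitz in the weights, uniformly in $t$. The weights lie in a ball of radius $C$ and dimension $O(d_h^2)$, so the entropy is $O(d_h^2L)$.

The term $\lambda t$ matters only if $t\le\sqrt{8L/\lambda}\le4\sqrt L$. For finite $\mathcal S$, all functions on $\mathcal S^t$ form a space of dimension $d_y\kappa^t$. For the ball, (3) and the proof of Lemma 2 approximate every network within $C\epsilon^3$ by a function that is polynomial of total degree at most $4L$ on each product of cells. These functions form a space of dimension at most $d_yD\kappa^t$ that does not depend on the network. In both cases the entropy is at most $e^{\lambda t+o(\Lambda)}$.

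### B. Reducing the network

Let $t_0=\lceil2L/\ln(1/\rho)\rceil$. Running the network on only its last $t_0$ inputs changes the output by at most $B_{\rm out}R\epsilon^2$. We may thus assume $t\le t_0$. Fix $\beta\in(0,1/4)$, and apply Lemma 1 with $\eta=\frac\beta3\ln(1/\rho)$. Then
$$e^{\eta t}\le\epsilon^{-\beta}.\tag{6}$$

Fix a network. By (3), each output coordinate has the form $\langle A_t\cdots A_1\phi_0,v\rangle$, where $A_j=A_{c_{j-1}}(s_j)$. The vector $v$ is one of at most $Jd_y$ vectors $v_{c,a}$ of norm at most $C$, selected by the final state and the action.

Apply Lemma 3 with $\theta=\frac12+2\beta$ to $\phi_0$ and to each $v_{c,a}$. Let $P$ be the orthogonal projection onto the span of these vectors and their subspaces. Its rank satisfies
$$R_0\le\exp\big((2\sqrt{1/2+2\beta}+o(1))\Lambda\big).$$
For any input sequence, put $\phi_j=A_j\cdots A_1\phi_0$ and $\psi_j=A_{j+1}^*\cdots A_t^*v$. Lemma 3 and (6) give
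$$\|P^\perp\phi_j\|,\ \|P^\perp\psi_j\|\le C\epsilon^{1/2+\beta}.\tag{7}$$

Define the reduced recursion by $\tilde\phi_0=\phi_0$ and $\tilde\phi_j=PA_j\tilde\phi_{j-1}$. We have
$$\phi_j-\tilde\phi_j=P^\perp\phi_j+PA_j(\phi_{j-1}-\tilde\phi_{j-1}).$$
By (6) and (7), $\|\phi_j-\tilde\phi_j\|\le Ct\epsilon^{1/2}$. It follows that
$$\|P^\perp A_j\tilde\phi_{j-1}\|\le\|P^\perp\phi_j\|+e^\eta\|\phi_{j-1}-\tilde\phi_{j-1}\|\le Ct\epsilon^{1/2}.$$
Telescoping the numbers $\langle\tilde\phi_j,\psi_j\rangle$ now yields
$$|\langle\phi_t-\tilde\phi_t,v\rangle|=\Big|\sum_{j=1}^t\langle P^\perp A_j\tilde\phi_{j-1},P^\perp\psi_j\rangle\Big|\le Ct^2\epsilon^{1+\beta}=o(\epsilon).$$

### C. Covering the reduced networks

In an orthonormal basis of $\operatorname{ran}P$, the reduced network is specified by its automaton, the vectors $\phi_0$ and $v_{c,a}$, and the matrices $PA_{c,i,\alpha}P$. After labeling the states by $[J]$, there are only a constant number of automata. All vector and matrix entries are bounded by $C$.

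Discard the matrices with $|\alpha|>4L$, and round the remaining entries to a grid of mesh $\epsilon^5$. Since $R_0=\epsilon^{-o(1)}$, each transition matrix and vector changes by $O(\epsilon^4)$. The output changes by at most $Ct\epsilon^4(e^\eta+C\epsilon^4)^t=o(\epsilon)$.

The real parts of the resulting outputs form an $\epsilon$-cover. Each is described by $O(R_0^2L^{d_x})$ numbers of $O(L)$ bits, so the entropy is at most
$$\exp\big((4\sqrt{1/2+2\beta}+o(1))\Lambda\big).$$
As $\beta$ is arbitrary, Proposition 1 follows. ∎

## Appendix C: Proof of the ESN Covering Number Bound

The class lies in a space of dimension $d_yd_h$, so its entropy is $O(d_hL)$. It is contained in $\mathcal H_{RNN,t}$, so the length bound in Appendix B also applies.

For the last term, reduce to $t\le t_0$ and choose $\beta,\eta$ as in (6). Apply Lemma 3 to $\phi_0$ with $\theta=1+2\beta$, and let $P$ project onto the resulting subspace, with orthonormal basis $(e_l)$. This subspace does not depend on $W_{\rm out}$. The output is within $C\epsilon^{1+\beta}$ of $W_{\rm out}G_{c_t}P\phi_t$, whose coordinates are linear combinations of the fixed functions $\mathbf 1[c_t=c]\langle\phi_t,e_l\rangle$.

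Taking real and imaginary parts and applying the volume bound gives entropy at most $\exp((2\sqrt{1+2\beta}+o(1))\Lambda)$. As $\beta$ is arbitrary, Proposition 2 follows. ∎

## Appendix D: Proof of the Lower Bounds

### A. Test sequences

For finite $\mathcal S$, let $\Sigma=\mathcal S$, $q=|\mathcal S|$ and $d=1$. Fix a unit vector whose inner products with the symbols are distinct.

For the ball, let $q=\lfloor\sqrt L/(\ln L)^3\rfloor$, $d=d_x$ and $\Sigma=\{B_Xi/(q\sqrt d):i\in[q]\}^d$, and use the $d$ coordinate vectors.

In both cases a symbol of $\Sigma$ is determined by $d$ projections. Each projection takes $q$ values, with gaps at least $1/(Cq)$. The size $p=|\Sigma|$ satisfies $(1-o(1))\lambda\le\ln p\le\lambda$.

Fix $\beta\in(0,1)$ and put $m=\lfloor\ln L\rfloor$. Let $K=km$, with $k$ even, be the largest multiple of $2m$ satisfying
$$K\lambda\le\Gamma-\beta\Lambda.\tag{8}$$
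Fix a nonzero symbol $s_*\in\mathcal S$. If $K\le0$, then $\Gamma\le\beta\Lambda+o(\Lambda)$. In that case take $\Omega$ to be one sequence ending in $s_*$, on which one neuron realizes both signs. From now on $k\ge2$. Note that $K^2\lambda\le8L$.

A *block* consists of $s_*$ followed by $m$ free symbols of $\Sigma$. A test sequence consists of $k$ blocks followed by $dm$ copies of $s_*$. Its length is $K+k+dm$. This is at most $t$, because $K\le t-\beta\sqrt{L/\lambda}$ and $k+dm=o(\sqrt{L/\lambda})$. Pad it on the left with $s_*$ to length $t$. These sequences form $\Omega$, which we identify with $\Sigma^K$. We have
$$\Gamma-\beta\Lambda-o(\Lambda)\le\ln|\Omega|\le\Gamma.\tag{9}$$

### B. Exact operations on Boolean signals

We build a network with $K+k+dm$ layers. Layer $i$ reads layer $i-1$ and the $i$-th input after the padding, and layer 1 reads only its input. Placing the connections on the block subdiagonal of $W_{\rm rec}$ realizes this network in the form (1).

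The network consists of at most $L^2$ *modules*, which are disjoint groups of neurons, each within one layer. The incoming input weights and incoming recurrent weights of a module each have Frobenius norm at most
$$\mu=\min\{B_{\rm in},B_{\rm rec},\rho\}/L.$$
The reservoir therefore satisfies (2).

A layer *carries* a vector $u$ of $\{0,1\}$-valued functions on $\Omega$ at amplitude $a\in(0,1]$ if a linear map of norm at most one sends its state to $au$ on every test sequence. We call $\ln(1/a)$ the *cost*. We use four operations, together with the inequality $\tanh x\ge x/2$ on $[0,1]$.

*Delay.* To pass $M$ signals to the next layer, use the neurons $\tanh(\mu au_i/\sqrt M)$. Since the signals are Boolean, they are carried exactly. The cost increases by at most $\frac12\ln M+O(\ln L)$.

*Sum.* Suppose a zero-one matrix with at most $N$ ones maps $u$ to another Boolean vector. The same layer carries that vector at an additional cost of at most $\frac12\ln N$.

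*Product.* Suppose a layer carries $u$ and $u'$ at amplitudes $a$ and $a'$, and that $N$ products $u_iu_j'$ are required. Put $\nu=\mu/(3\sqrt N)$, $x=\nu a$ and $x'=\nu a'$. The addition formula gives
$$\tanh(xu_i)+\tanh(x'u_j')-\tanh(xu_i+x'u_j')=u_iu_j'\tanh x\,\tanh x'\,\tanh(x+x').$$
The coefficient on the right is at least $xx'^2/8$. The $3N$ neurons have incoming weights of squared norm at most $6N\nu^2\le\mu^2$. Thus the next layer carries the products at cost at most
$$\ln(1/a)+2\ln(1/a')+O(\ln N+\ln L).\tag{10}$$
It is essential that $\ln(1/a)$ has coefficient one.

*Input.* Suppose the previous layer carries the constant 1 at amplitude $a_*$ and cost $O(m\ln L)$. We claim that one module with $2q$ neurons carries the indicators of the $q$ values of a projection $e^\top s$, at cost $O(qm\ln L)$.

Put $\nu=\mu/(2q)$, $x=\nu e^\top s$ and $b_i=\nu a_*i/q$ for $i\in[q]$. Use the neurons $\tanh(x+b_i)$ and $\tanh b_i$. With $\xi=\tanh x$ and $B_i=\tanh b_i$,
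$$\frac1{1+\xi B_i}=\frac{B_i^{-1}\tanh b_i-B_i\tanh(x+b_i)}{1-B_i^2}.\tag{11}$$
Let $\xi_1,\dots,\xi_q$ be the possible values of $\xi$. All $\xi_j$ and $B_i$ lie in $[-\frac12,\frac12]$. The $B_i$, the gaps between them, and the gaps between the $\xi_j$ are all at least some $\Delta\in(0,1)$ with $\ln(1/\Delta)=O(m\ln L)$. On these $q$ values, the indicator of $\xi=\xi_j$ equals
$$\prod_{l\ne j}\frac{\xi-\xi_l}{\xi_j-\xi_l}\prod_l\frac{1+\xi_jB_l}{1+\xi B_l}=\sum_i\frac{c_{ji}}{1+\xi B_i},$$
where the partial fraction coefficients are
$$c_{ji}=\prod_{l\ne j}\frac{-B_i^{-1}-\xi_l}{\xi_j-\xi_l}\cdot\frac{\prod_l(1+\xi_jB_l)}{\prod_{l\ne i}(1-B_l/B_i)}.$$
They satisfy $|c_{ji}|\le(4/\Delta^3)^q$. By (11), a linear map of norm $e^{O(qm\ln L)}$ sends the module's state to the indicators. This proves the claim.

### C. Reading the blocks

At the start of each block, one neuron reads $s_*$ and carries the constant 1 at cost $O(\ln L)$. Delay it through the block, and apply the input operation to all $dm$ projections of the free symbols. Delay the resulting families to the end of the block. Then multiply them one at a time in the next $dm-1$ layers, delaying each family until it is used.

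Each factor has cost $O(qm\ln L)$. In (10), use the accumulated product as $u$ and the new factor as $u'$. It follows that layer $j(m+1)+dm-1$ carries the indicators
$$\chi^{(j)}_\omega=\mathbf 1[\text{the free part of block }j\text{ is }\omega],\qquad\omega\in\Sigma^m,$$
at cost $O(qm^2\ln L)$. This takes $O(m^2)$ modules per block.

We next build a chain of families $u^{(1)},\dots,u^{(k)}$. It starts with $\chi^{(1)}$, delayed once. To form $u^{(j+1)}$, delay $u^{(j)}$ through $m$ layers, take products with $\chi^{(j+1)}$ in the role of $u'$, and take sums if required. In both constructions below, each operation involves $N\le2p^K$ terms. If $u^{(j)}$ has $M_j$ signals, the final cost is at most
$$\frac m2\sum_{j=1}^{k-1}\ln M_j+O\big(K\ln L+kK\lambda+kqm^2\ln L\big)=\frac m2\sum_{j=1}^{k-1}\ln M_j+o(L).\tag{12}$$
Indeed, $K=O(\sqrt L)$, $kK\lambda\le8L/m$ and $kqm^2\ln L=O(L/\ln L)$. The number of modules is $O(km^2)\le L^2$, as required.

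### D. The two constructions

*ESN.* Let $u^{(j)}$ consist of the indicators of all possible contents of the first $j$ blocks. Then $M_j=p^{mj}$, and by (8) and (12) the final cost is at most
$$K^2\lambda/4+o(L)\le(1-\beta/2)^2L+o(L).$$
The reservoir does not depend on $b$. If $a$ is the final amplitude, a readout of norm at most $B_{\rm out}$ produces $B_{\rm out}p^{-K/2}a\,b$ on $\Omega$. Since $K\ln p=o(L)$, its magnitude exceeds $4\epsilon$. By (8), the width is at most $3L^2p^K\le d_h$.

*RNN.* Use the same prefix indicators for the first $k/2$ blocks, and let $v\in\Sigma^{K/2}$ be the observed prefix. A sum operation with $p^K$ ones converts them into
$$u^{(k/2)}_{w,\pm}=\mathbf 1[b(vw)=\pm1],\qquad w\in\Sigma^{K/2}.$$
For $j>k/2$, set
$$u^{(j)}_{w,\pm}=\sum_{\omega\in\Sigma^m}u^{(j-1)}_{\omega w,\pm}\,\chi^{(j)}_\omega,\qquad w\in\Sigma^{K-mj}.$$
These signals are Boolean. They record the value of $b$ on every continuation of the input read so far. In particular, the difference of the two final signals is $b$.

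Now $M_j\le2p^{m\min(j,k-j)}$ and $\sum_j\min(j,k-j)=k^2/4$. The final cost is therefore at most
$$K^2\lambda/8+o(L)\le(1-\beta/\sqrt8)^2L+o(L).$$
An admissible readout again gives a multiple of $b$ of magnitude above $4\epsilon$. By (8), the width is at most $6L^2p^{K/2}\le d_h$.

In both cases, scale down the readout, set its other rows to zero, and pad the network with unused neurons. Since $\beta$ is arbitrary and all estimates are uniform in $t$ and $d_h$, (9) proves Proposition 3. ∎

## Appendix E: Proof of the Sample Complexity Bounds

Replacing $L$ by $(1+o(1))L$ changes $\Gamma$ by $o(\Lambda)$, uniformly in $t$ and $d_h$. We use this fact without further comment.

### A. Upper bounds

Let $N'=\mathcal N_\infty(\mathcal H,1/n)$, $\delta=(n\ln(eN'))^{-1/2}$ and $N=\mathcal N_\infty(\mathcal H,\delta)$. By Theorem 1, $\delta=n^{-1/2-o(1)}$ and $\ln(eN)\le e^{\Gamma+o(\Lambda)}$. Clip the class and both covers to $[-V,V]$.

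Write $\mathbb P$ and $\mathbb P_n$ for population and sample means, and put $\ell_f=(Z-f)^2-(Z-g)^2$. Then
$$\mathbb P\ell_f=\|f-g\|_\sigma^2,\quad|\ell_f|\le4V^2,\quad\mathbb P\ell_f^2\le16V^2\,\mathbb P\ell_f,\quad|\ell_f-\ell_{f'}|\le4V|f-f'|.$$
Let $U(f)=2(\mathbb P-\mathbb P_n)\ell_f-\mathbb P\ell_f$. We have $\mathbb P\ell_{\hat Q}=2\mathbb P_n\ell_{\hat Q}+U(\hat Q)$. Since $\hat Q$ minimizes the empirical loss and clipping cannot increase the distance to $g$,
$$\mathbb E\|\hat Q-g\|_\sigma^2\le2\inf_{Q\in\mathcal H}\|Q-g\|_\sigma^2+\mathbb E\sup_fU(f).$$

At an error of $O(1/n)$, restrict the supremum to the fine cover. For each of its elements $f$, fix $f'$ in the coarse cover with $\|f-f'\|_\infty\le2\delta$. Then $\mathbb P\ell_f\ge\frac12\mathbb P\ell_{f'}-4\delta^2$, so
$$U(f)\le\Big[2(\mathbb P-\mathbb P_n)\ell_{f'}-\tfrac12\mathbb P\ell_{f'}\Big]+2(\mathbb P-\mathbb P_n)(\ell_f-\ell_{f'})+4\delta^2.$$
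By Bernstein's inequality, the bracket exceeds $u>0$ with probability at most $e^{-nu/C}$. Its expected maximum is therefore at most $C\ln(eN)/n$. By Hoeffding's inequality, the second term has expected maximum at most $C\delta\sqrt{\ln(eN')/n}=C/n$. As $\delta^2\le1/n$, part (i) follows.

In a single-decision problem the infimum is zero. The greedy policy has regret at most $2\,\mathbb E_X\max_a|\hat Q-g|\le2\sqrt{d_y}\,\|\hat Q-g\|_\sigma$. This gives both upper bounds in (ii).

### B. Lower bounds

We use Assouad's method [20]. Apply Proposition 3 at accuracy $\epsilon'=n^{-1/2}e^{(\ln n)^{2/3}}$, so that $M=|\Omega|=e^{\Gamma+o(\Lambda)}$. For large $n$, the number $u=\frac V4\sqrt{M/n}$ is at most $\min\{4\epsilon',V/2\}$. Scaling the readout realizes $(ub,0,\dots,0)$ on $\Omega$ for every sign pattern $b$.

Let $X$ be uniform on $\Omega$, and let $Z\in\{\pm V\}$ have conditional mean $ub(X)\mathbf 1[a=1]$. If two patterns differ in one sign, the Kullback–Leibler divergence between their sample laws is at most $4nu^2/(MV^2)=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Under a uniformly random $b$, every guess of a given sign is thus wrong with probability at least $1/4$.

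Guessing $b(X)$ by the sign of an estimate of $g(X,1)$ shows that the expected squared error is at least $u^2/(4d_y)$. Guessing $+1$ exactly when $\pi(X)=1$ shows that the expected regret is at least $u/4$. This proves (ii).

Finally, the minimax regret is nonincreasing in $n$. Evaluating (ii) at $n=\lceil\epsilon^{-2}e^{\Gamma(\epsilon)\pm\beta\Lambda}\rceil$, for arbitrary $\beta>0$, gives the stated sample complexity. ∎
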